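# How Far Can a Markov Time Series Be Extended? Minimax Rates for Generation and Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wu and Feng (2024) learn a generator from $T$ observations of a lag-$k$ Markov time series, use it to produce $S$ more, and propose the output as data augmentation. This paper determines how large $S$ can be. We allow a procedure to rewrite the last $w$ observations and require the lengthened series to have nearly the law of a real one. For $\beta$-Hölder transition densities on $[0,1]^p$ that are bounded away from zero and infinity, the minimax total variation error has exact order
$$\min\Big\{1,\ \frac{S}{\sqrt{S+w}}\,T^{-\beta/(2\beta+(k+1)p)}\Big\}.$$
The lower bound holds for every procedure. The upper bound comes from inserting values, generated backward in time, at estimated regeneration times. Insertion supports polynomially more new values than appending does. We also find the longest horizon for the distribution matching goal of Li, Wu and Feng, construct an example in which the gain from rewriting collapses at logarithmic lag, and obtain the exact rate for panel data.

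## 1 Introduction

Longitudinal images are expensive, which makes it attractive to lengthen a record by generation. Li, Wu and Feng (2024) study this problem for a lag-$k$ Markov series in dimension $p$. Write $X_{[u,v]}=(X_u,\dots,X_v)$. Having observed $X_{[1,T]}$, they aim at
$$\widehat X_{[T+1,T+S]}\overset{d}{=}X_{[T+1,T+S]},\tag{1}$$
or at the stronger property
$$\big(X_{[T-k+1,T]},\widehat X_{[T+1,T+S]}\big)\overset{d}{=}X_{[T-k+1,T+S]}.\tag{2}$$
They iterate a learned generator and bound its squared $L_1$ error. Their analysis treats $S$ as fixed, pays a factor $S^2$ to pass from one step to $S$ steps, and contains no lower bound.

The one-step problem is well understood. Rates for transition densities were obtained by Clémençon (2000), Lacour (2008) and Sart (2014), and one-step prediction on finite spaces was studied by Han, Jana and Wu (2021). Whole synthetic series are produced by the Markov bootstrap (Rajarshi, 1990) and the regenerative block bootstrap (Bertail and Clémençon, 2006). Those methods approximate the law of a statistic, whereas we approximate the law of the entire series.

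The closest earlier work is on sample amplification, introduced by Axelrod et al. (2020) and related to Le Cam's (1974) study of additional observations. Axelrod et al. (2024) showed that $T$ independent observations can be enlarged by order $\sqrt{T/r}$ points when their distribution can be learned with $\chi^2$ risk $r$. They shuffle generated points among real ones, and they prove lower bounds by comparing Bayes risks. Shuffling destroys the transitions of a time series, and we know of no amplification theorem for a Markov trajectory.

This paper treats forecasting and amplification together. A procedure must return a series of length $T+S$ that keeps the first $T-w$ observations in place. Thus $w=0$ is forecasting, and $w$ near $T$ is amplification. Put
$$D=(k+1)p,\qquad \varepsilon_T=T^{-\beta/(2\beta+D)},\qquad \gamma=\frac12+\frac{\beta}{2\beta+D}.$$
We prove that the minimax error has order $\min\{1,S(S+w)^{-1/2}\varepsilon_T\}$, with no logarithmic gap. Appending therefore succeeds exactly when $S=o(T^{2\beta/(2\beta+D)})$, and rewriting raises the limit to $S=o(T^\gamma)$. The goals (1) and (2) are attainable exactly when $S\le T+o(T^\gamma)$.

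Section 2 formulates the problem and constructs the procedure. Section 3 gives the minimax rates. Section 4 treats growing lags, and Section 5 treats panel data. All proofs are in the appendix.

## 2 Formulation and construction

Let $\mathcal X=[0,1]^p$ and $b>1$. Denote by $\mathcal Q_b$ the set of transition densities $q(y|x)$, with $x\in\mathcal X^k$ and $y\in\mathcal X$, such that $b^{-1}\le q\le b$. For $\beta,M>0$, let $\mathcal Q_b(\beta,M)$ be the subset on which the Hölder norm $\|q-1\|_{C^\beta}$ is at most $M$.

We call the last $k$ values of a series its *state*, and write $q_m(\cdot|x)$ for the joint density of the next $m$ values from state $x$. Since $q_k\ge b^{-k}$, Doeblin's theorem gives a unique stationary density $\pi$ for the state. It satisfies $b^{-k}\le\pi\le b^k$ and
$$\sup_x\mathrm{TV}\big(\text{law of the state }t\text{ steps after }x,\ \pi\big)\le(1-b^{-k})^{\lfloor t/k\rfloor}.\tag{3}$$
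All series below are stationary. This is the most favorable case of the marginal convergence assumption of Li, Wu and Feng.

An *$(S,w)$-extension rule* is a randomized map, not depending on $q$, from $X_{[1,T]}$ to $\widehat X_{[1,T+S]}$ such that $\widehat X_t=X_t$ for $t\le T-w$. Its *error* is the total variation distance between the laws of $\widehat X_{[1,T+S]}$ and $X_{[1,T+S]}$. Let $R(T,S,w)$ be the minimax error over $\mathcal Q_b(\beta,M)$. For $n$ independent series with the same $q$, a rule acts on all of them jointly, and $R_n(T,S,w)$ is the minimax error for their joint law.

The constants $c,C$, and those implicit in $\asymp$, depend only on $(p,k,b,\beta,M)$. The constant $C_b$ depends only on $b$. They may change between occurrences.

To construct a rule, fix a fitted density $\widehat q\in\mathcal Q_b$ with stationary density $\widehat\pi$. Let
$$\widehat f(y_{[1,k+1]})=\widehat\pi(y_{[1,k]})\,\widehat q(y_{k+1}|y_{[1,k]}).$$
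By stationarity, $\widehat f(\cdot,u)/\widehat\pi(u)$ is a density: that of the value preceding the block $u$. Put $\lambda_0=b^{-2k}/2$. An *insertion step* with rate $\lambda\le\lambda_0$, from state $x$, proceeds as follows.

1. Read the next $k$ observations $u$.
2. With probability $\lambda\widehat\pi(u)/\widehat q_k(u|x)$, draw $z$ from $\widehat f(\cdot,u)/\widehat\pi(u)$ and write $(z,u)$.
3. Otherwise read one more observation $v$ and write $(u,v)$.

The probability in item 2 is at most $1/2$. Either way, $k+1$ values are written, and the last $k$ values written are the last $k$ values read.

**Proposition 1.** *Suppose the unread observations follow $q\in\mathcal Q_b$ from state $x$. Then the written block $y=y_{[1,k+1]}$ has density*
$$q_{k+1}(y|x)+\lambda\widehat f(y)\left\{\frac{q_k(y_{[2,k+1]}|x)}{\widehat q_k(y_{[2,k+1]}|x)}-\frac{q_{k+1}(y|x)}{\widehat q_{k+1}(y|x)}\right\}.\tag{4}$$
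*Its Kullback–Leibler divergence from $q_{k+1}(\cdot|x)$ is at most $\lambda^2e(x)$, where $e$ does not depend on $\lambda$ and $\int e(x)\,dx\le C_b^k\|\widehat q-q\|_2^2$.*

A step thus gains order $\lambda$ values on average, at a cost of order $\lambda^2$.

**Remark 1.** The coin in item 2 is the splitting device of Nummelin (1978) and Athreya and Ney (1978), in the retrospective form of Mykland, Tierney and Yu (1995). Bertail and Clémençon (2006) used it with an estimated density. We regenerate into the stationary law, as for the strong uniform times of Aldous and Diaconis (1987). A stationary path remains stationary when extended backward, which explains why the correction in (4) vanishes at $\widehat q=q$.

The *insertion rule* keeps $X_{[1,T-w]}$ and starts reading at time $T-w+1$. Let $m$ be the number of values still to be written, and let $r$ be $m$ minus the number of unread observations. Initially $(m,r)=(S+w,S)$. The rule performs insertion steps with rate
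$$\lambda=\frac{(k+1)\,r}{\lambda_0\,m}\tag{5}$$
for as long as $0<\lambda\le\lambda_0$. It then copies the unread observations and appends $r$ values generated from $\widehat q$.

**Theorem 1.** *Let $q\in\mathcal Q_b$, $S\ge1$ and $0\le w\le T-k$. Let $\widehat q\in\mathcal Q_b$ be a function of $X_{[1,T-w-k]}$ and of variables independent of the series. Let $\widehat P$ be the conditional law, given $X_{[1,T-w]}$ and $\widehat q$, of the last $S+w$ values of the insertion rule. Then*
$$\mathbb E\,\mathrm{KL}\big(\widehat P\,\big\|\,q_{S+w}(\cdot|X_{[T-w-k+1,T-w]})\big)\le C_b^k\,\frac{S^2}{S+w}\,\mathbb E\|\widehat q-q\|_2^2.\tag{6}$$

**Remark 2.** Theorem 1 requires no smoothness, and the schedule (5) does not depend on the accuracy of $\widehat q$. The factor $S^2/(S+w)$ is the one that shuffling yields for independent data. Every real observation appears in the output in its original order, although its time index may shift. The rule needs $\widehat\pi$ and backward samples from $\widehat q$; we do not study the cost of computing them.

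## 3 Minimax analysis for a single time series

### 3.1 Bounds for general extension rules

Our main theorem shows that no rule improves on insertion by more than a constant factor.

**Theorem 2.** *For all $T\ge C$, $S\ge1$ and $0\le w\le T-k$,*
$$R(T,S,w)\asymp\min\Big\{1,\ \frac{S}{\sqrt{S+w}}\,\varepsilon_T\Big\}.$$

The error tends to zero exactly when $S=o(\varepsilon_T^{-2}+\sqrt w\,\varepsilon_T^{-1})$. Rewriting lengthens the horizon only when $w$ exceeds the forecasting horizon $\varepsilon_T^{-2}$. As $p$ grows, the exponent of that horizon tends to zero, whereas $\gamma$ stays above $1/2$.

**Remark 3.** The lower bound places a prior on $q$ and measures how far the last part of the series moves the posterior. The next proposition gives two tests based on this movement. The second refines the Bayes risk comparison of Axelrod et al. (2024), using an inner product statistic like those in tracing attacks (Dwork et al., 2015). Centering at the posterior mean at time $T-w$ produces the dependence on $w$. We allow $n$ series for use in Section 5.

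**Proposition 2.** *There are constants $0<c_1\le1\le C_1$, and a number $a\asymp\varepsilon_{nT}$ not depending on $S$ or $w$, with the following property. Put $\theta=na^2$ and $\Gamma^2=\theta S^2/(S+w)$. For $1\le S\le T$ and $0\le w\le T-k$,*
$$2R_n(T,S,w)\ge c_1\min\{1,\sqrt{\theta S}\}-\sqrt{\theta w},\tag{7}$$
$$R_n(T,S,w)\ge\frac{\Gamma^2}{\Gamma^2+C_1}\qquad\text{if }\theta S\ge C_1.\tag{8}$$
*The bound (8) with $w=T-k$ also holds for rules that may rewrite all $T$ observations.*

The linear dependence on small $S$ then follows by applying a rule repeatedly.

**Proposition 3.** *For $w\le T-k$, the error $R_n(T,S,w)$ is nondecreasing in $S$, and $R_n(T,JS,w)\le J\,R_n(T,S,w)$ for every integer $J\ge1$.*

### 3.2 Bounds for iterative generation

Let $\widehat g$ be a generator fitted to $X_{[1,T]}$. Hold it fixed, start it from a state drawn from $\pi$, and iterate it $S$ times. Let $\mathcal D_S(\widehat g)$ be the $L_1$ distance between the law of these $k+S$ values and the true law. This is the loss analyzed by Li, Wu and Feng.

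**Corollary 1.** *For $T\ge C$ and $S\ge1$,*
$$\inf_{\widehat g}\ \sup_{q\in\mathcal Q_b(\beta,M)}\mathbb E\,\mathcal D_S(\widehat g)^2\asymp\min\{1,S\varepsilon_T^2\}.$$

On this class the optimal bound is therefore linear in $S$, and no architecture or training criterion can improve its order.

### 3.3 The longest horizon for distribution matching

The laws in (1) and (2) average over the training data, so a procedure may reuse the observations. Cui and Liu (2025) discuss this distinction for conditional sampling. The next theorem locates the limit for (1) and (2), including its second-order term.

**Theorem 3.** *Let $S=S_T$ and $T\to\infty$. For either goal (1) or (2), consider the minimax total variation distance between the two sides, over all randomized procedures and $q\in\mathcal Q_b(\beta,M)$. It tends to zero if and only if $(S-T)_+/T^\gamma\to0$. It tends to one if $(S-T)/T^\gamma\to\infty$.*

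## 4 Limitations under growing lags

For fixed $k$, Theorem 1 turns any fitted density of accuracy $\varepsilon$ into an extension by order $\sqrt T/\varepsilon$ values, provided this is at most $T$. The following example shows that the gain can collapse at logarithmic lag, even with bounded transition densities.

**Theorem 4.** *Let $p=1$, $k=\lceil16\log T\rceil$, $T\ge2k\geq 2$ and $T^{-1/2}\le\varepsilon\le1$. There are a family $\mathcal F\subset\mathcal Q_2$ of lag-$k$ densities and a known $\widehat q\in\mathcal F$, with $\sup_{q\in\mathcal F}\|\widehat q-q\|_2\le\varepsilon$, for which the following holds. For $1\le S\le T$, every rule, even one that may rewrite all observations, has worst-case error over $\mathcal F$ at least*
$$1-2\exp\Big(-\frac{S\varepsilon^2}{2k^2}\Big)-\frac5T.$$

**Remark 4.** In this example no rule exceeds the forecasting horizon $\varepsilon^{-2}$ by more than a factor of order $\log^2T$. Taking $\varepsilon=T^{-1/4}$, $S=\lceil T^{3/5}\rceil$ and $w=T-k$ shows that the factor $C_b^k$ in (6) cannot be replaced by $e^{o(k)}$ when $b=2$.

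## 5 Further results for panel data

In imaging studies, many subjects are each followed for a short time. Suppose that all $n$ records are to be lengthened by $S$ visits.

**Theorem 5.** *For all $T\ge8k$, $nT\ge C$, $S\ge1$ and $0\le w\le T-k$,*
$$R_n(T,S,w)\asymp\min\Big\{1,\ \frac{\sqrt n\,S}{\sqrt{S+w}}\,\varepsilon_{nT}\Big\}.$$

One visit can be appended to every record with vanishing error exactly when $n=o(T^{2\beta/D})$. With $w=T-k$, the condition becomes $n=o(T^{1+4\beta/D})$.

**Remark 5.** If $T$ is fixed and $n\to\infty$, then (8) shows that the error tends to one, already for $S=1$. The guarantee of Li, Wu and Feng in this regime concerns one subject at a time. No method can strengthen it to a guarantee for the joint law of the augmented panel.

## Appendix A Proofs

We first analyze the insertion rule, then prove the lower bounds and the remaining theorems. Three lemmas are collected in A.9.

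### A.1 Proof of Proposition 1

The block $y$ is written without an insertion with density
$$q_{k+1}(y|x)\Big\{1-\lambda\frac{\widehat\pi(y_{[1,k]})}{\widehat q_k(y_{[1,k]}|x)}\Big\}=q_{k+1}(y|x)\Big\{1-\lambda\frac{\widehat f(y)}{\widehat q_{k+1}(y|x)}\Big\}.$$
It is written with an insertion with density $\lambda\widehat f(y)\,q_k(y_{[2,k+1]}|x)/\widehat q_k(y_{[2,k+1]}|x)$. Adding the two gives (4).

Let $H(x,y)$ be the expression in braces in (4). It is a difference of two products, each of at most $k+1$ ratios $q/\widehat q$. Each ratio is at most $b^2$, satisfies $|q/\widehat q-1|\le b|q-\widehat q|$, and is evaluated at $k+1$ distinct entries of $(x,y)$. Telescoping the products gives $\iint H^2\le C_b^k\|\widehat q-q\|_2^2$.

The KL divergence is at most the $\chi^2$ divergence, and $\widehat f^2/q_{k+1}\le b^{3(k+1)}$. So we may take $e(x)=b^{3(k+1)}\int H(x,y)^2dy$. ∎

### A.2 Proof of Theorem 1

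Condition on the variables that determine $\widehat q$. Put $\ell=k+1$. Let $I$ be the number of steps performed, and let $x_i,m_i,r_i,\lambda_i$ be the values after $i$ steps. A step is taken only if $m\ge4\ell r$ and $r\ge1$, so at least $\ell$ observations are available to it.

*The schedule.* Given the past, a step inserts with probability
$$\lambda\int\widehat\pi\,q_k/\widehat q_k\ge\lambda b^{-2k}=2\ell r/m.$$
An insertion reduces $r^2$ by at least $r$. Hence the conditional mean of $r^2/m$ after the step is at most
$$\frac{r^2(1-2\ell/m)}{m-\ell}\le\frac{r^2}{m}-\frac{\ell r^2}{m^2}.$$
Summing over the steps gives
$$\mathbb E\Big[\sum_{i<I}\frac{\ell r_i^2}{m_i^2}+\frac{r_I^2}{m_I}\Big]\le\frac{S^2}{S+w}.$$
At termination, either $r_I=0$ or $r_I/m_I>\lambda_0^2/\ell$. Together with (5), this yields
$$\mathbb E\Big[\sum_{i<I}\lambda_i^2+r_I\Big]\le\frac{\ell}{\lambda_0^2}\,\frac{S^2}{S+w}.\tag{9}$$

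*The states.* The counters and the event $\{I>i\}$ are functions of the first $i$ insertion decisions. Given those decisions, $x_i$ has density at most $2b^{5k}$. Indeed, $x_0$ has density at most $b^k$. Given the past and an insertion, the new state has density proportional to $\widehat\pi q_k/\widehat q_k\le b^{3k}$, with normalizing constant at least $b^{-2k}$. Given the past and no insertion, it has density at most $2b^k$. Subsequent copying or appending increases the bound by a factor of at most $b^k$.

*The divergence.* By the strong Markov property, the unread observations follow $q$ from $x_i$, conditionally on everything read or drawn so far. Apply the chain rule for KL to the output. By convexity, conditioning each term also on the earlier decisions can only increase it.

The step from $x_i$ then costs at most $\lambda_i^2e(x_i)$. A copied value costs nothing. A value appended from state $x$ costs at most $b\int(\widehat q-q)^2(y|x)\,dy$. By the density bounds, the expected total is at most
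$$C_b^k\|\widehat q-q\|_2^2\ \mathbb E\Big[\sum_{i<I}\lambda_i^2+r_I\Big].$$
Now use (9) and average over $\widehat q$. ∎

### A.3 Proof of Proposition 2

*The prior.* Put $N=nT$ and $h=1/(2\lceil N^{1/(2\beta+D)}\rceil)$. Let $\mathcal A$ be the half of $\mathcal X$ with first coordinate below $1/2$, and let $\mathcal B$ be its complement. Partition $\mathcal A^k\times\mathcal B$ into $K=2^{-k-1}h^{-D}$ cubes $I_j$ of side $h$.

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^D$, with $|\psi|\le1$. Choose it to be odd about $1/2$ in its first coordinate and, separately, in its last coordinate. Let $\psi_j$ be $\psi$ rescaled to $I_j$. For $\sigma\in\{-1,1\}^K$, define
$$q_\sigma=1+a\sum_j\sigma_j\psi_j,\qquad a=c_0h^\beta.$$
Oddness in the last coordinate makes $q_\sigma$ a transition density. Oddness in the first gives $\pi\equiv1$. For a sufficiently small constant $c_0\le1/2$, every $q_\sigma$ belongs to $\mathcal Q_b(\beta,M)$. Moreover,
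$$a\asymp\varepsilon_N,\qquad \nu:=Nh^D\ge c,\qquad a^2\nu\le c_0^2.\tag{10}$$

Draw $\sigma$ uniformly. A *window* is a block of $k+1$ consecutive values of one series. The likelihood is the product of $q_\sigma$ over the windows, and it factorizes over $j$. Given all series up to time $t$, the posterior $\Pi_t$ of $\sigma$ is therefore a product measure, with means
$$\mu_{t,j}=\tanh L_{t,j},\qquad L_{t,j}=\sum_{\text{windows }W\text{ ending by }t}\operatorname{artanh}\big(a\psi_j(W)\big).\tag{11}$$
These formulas define $\mu_t(y)$ and $\Pi_t(y)$ for any array $y$.

Put $t_0=T-w$, $\Delta_1=\mu_T-\mu_{t_0}$ and $\Delta_2=\mu_{T+S}-\mu_{t_0}$. Fix a rule with worst-case error $\delta$. We use three facts:

- The joint laws of $(\sigma,\widehat X)$ and $(\sigma,X)$ are within $\delta$ in total variation.
- The rule keeps the first $t_0$ values, so $\mu_{t_0}(\widehat X)=\mu_{t_0}(X)$.
- Given the input and the output of the rule, $\sigma$ has law $\Pi_T(X)$.

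*Proof of (7).* Let $A(y)$ be the set on which $\Pi_{T+S}(y)$ exceeds $\Pi_{t_0}(y)$. Define
$$\varphi(\sigma,y)=1\{\sigma\in A(y)\}-\Pi_{t_0}(y)(A(y))\in[-1,1].$$
For real data its mean is $\mathbb E\,\mathrm{TV}(\Pi_{T+S},\Pi_{t_0})$. For the output of the rule its mean is at most $\mathbb E\,\mathrm{TV}(\Pi_T,\Pi_{t_0})$. Hence
$$2\delta\ge\mathbb E\,\mathrm{TV}(\Pi_{T+S},\Pi_{t_0})-\mathbb E\,\mathrm{TV}(\Pi_T,\Pi_{t_0}).$$

By Lemma 2 and the Paley–Zygmund inequality, $\|\Delta_2\|^2\ge c\theta(S+w)$ with probability at least $c$. Lemma 3 then bounds the first term below by $c_1\min\{1,\sqrt{\theta S}\}$.

Next, $\mathbb E\,\mathrm{KL}(\Pi_T\|\Pi_{t_0})$ is the conditional mutual information between $\sigma$ and the last $nw$ observations, given the earlier ones. It is at most the expected divergence of their conditional law under $q_\sigma$ from the uniform law, which is at most $nwa^2$. By Pinsker's inequality, the second term is at most $\sqrt{\theta w}$.

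*Proof of (8).* Let $u(y)=\Delta_2(y)/\|\Delta_2(y)\|$, with $0/0=0$, and define
$$Z(\sigma,y)=\langle\sigma-\mu_{t_0}(y),\,u(y)\rangle.$$
For real data,
$$Z(\sigma,X)=\|\Delta_2\|+\langle\sigma-\mu_{T+S},u(X)\rangle.$$
For the output of the rule, the Cauchy–Schwarz inequality gives
$$Z(\sigma,\widehat X)\le Z':=\|\Delta_1(X)\|+\langle\sigma-\mu_T(X),u(\widehat X)\rangle.$$
In each display the inner product has conditional mean zero and conditional variance at most one, because the posterior is a product measure. By Lemma 2, both $Z(\sigma,X)$ and $Z'$ have variance at most $C$.

Their means differ by $g=\mathbb E\|\Delta_2\|-\mathbb E\|\Delta_1\|$. Orthogonality of martingale increments and Lemma 2 give
$$(\mathbb E\|\Delta_2\|)^2-(\mathbb E\|\Delta_1\|)^2\ge\mathbb E\|\mu_{T+S}-\mu_T\|^2-\operatorname{Var}\|\Delta_2\|\ge c\theta S-C.$$
Also $\mathbb E\|\Delta_2\|+\mathbb E\|\Delta_1\|\le C\sqrt{\theta(S+w)}$. Thus $g\ge c\Gamma$ when $\theta S\ge C_1$ and $C_1$ is large.

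Couple $(\sigma,\widehat X)$ with a copy $(\sigma^*,X^*)$ of $(\sigma,X)$ so that they agree with probability at least $1-\delta$. The variable $Z(\sigma^*,X^*)-Z'$ has mean $g$ and variance at most $C$, and it is nonpositive when they agree. Cantelli's inequality gives $1-\delta\le C/(C+g^2)$. This proves (8), after enlarging $C_1$.

When $w=T-k$, we have $\mu_{t_0}\equiv0$. The second of the three facts then holds without any restriction on the rule. ∎

### A.4 Proof of Proposition 3

Monotonicity follows by truncating the output.

Take a rule with worst-case error $\delta$, and apply it to the last $T$ time points of real series of length $T'\ge T$. It keeps the first $k$ of those points. Given these, the earlier observations are conditionally independent of the later ones. So we obtain a map from length $T'$ to length $T'+S$ with error at most $\delta$.

Compose these maps for $T'=T,T+S,\dots,T+(J-1)S$. The first $T-w$ values never change. By data processing and the triangle inequality, the error is at most $J\delta$. ∎

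### A.5 Proof of Theorems 2 and 5

Theorem 2 is the case $n=1$ of Theorem 5.

*Upper bound.* Replace $w$ by $\min\{w,\lfloor T/2\rfloor\}$, which reduces $S+w$ by a factor of at most three. Take $\widehat q$ from Lemma 1 and apply the insertion rule independently to each series. The conditional divergences add, so Theorem 1 bounds the total by $CnS^2\varepsilon_{nT}^2/(S+w)$. Pinsker's inequality finishes the argument.

*Lower bound.* Write $R(S)=R_n(T,S,w)$. We must show that $R(S)\ge c\min\{1,\Gamma\}$. Proposition 3 gives
$$R(S)\ge\frac{S}{2S_*}R(S_*)\qquad\text{for }S\le S_*.\tag{12}$$
Since $\theta T\asymp nT\varepsilon_{nT}^2\to\infty$ as $nT\to\infty$, we may assume that $\theta T$ exceeds any fixed constant.

*Case 1: $\theta w\ge c_1^2/4$.* Let $S_*=\lceil(2C_1/c_1)\sqrt{w/\theta}\,\rceil$. Then $S_*\le T$, $\theta S_*\ge C_1$, and
$$\frac{\theta S_*^2}{S_*+w}\ge\frac12\min\Big\{\theta S_*,\frac{\theta S_*^2}{w}\Big\}\ge\frac12.$$
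By (8) and monotonicity, $R(S)\ge c$ for $S\ge S_*$. If $S<S_*$, then $S_*\ge2$, and so $S_*\le C\sqrt{w/\theta}$. Now (12) gives $R(S)\ge cS\sqrt{\theta/w}\ge c\Gamma$.

*Case 2: $\theta w<c_1^2/4$.* Let $S_*=\max\{1,\lceil4w/c_1^2\rceil\}$. Since $4w/c_1^2<1/\theta\le T$, we have $S_*\le T$. For $S_*\le S\le T$, (7) gives
$$R(S)\ge\frac{c_1}4\min\{1,\sqrt{\theta S}\}\ge\frac{c_1}4\min\{1,\Gamma\}.$$
In particular $R(T)\ge c$, which covers $S>T$. If $S<S_*$, then $w\ge1$, $S_*\asymp w$ and $\theta S_*\le C$. Again (12) gives $R(S)\ge cS\sqrt{\theta/w}\ge c\Gamma$. ∎

### A.6 Proof of Corollary 1

For the upper bound, use a generator with the transition density $\widehat q$ of Lemma 1. Every state along the generated path has bounded density, so the chain rule bounds the KL divergence by $CS\|\widehat q-q\|_2^2$. Apply Pinsker's inequality.

For the lower bound, fit $\widehat g$ to the first $T$ of $T+k$ observations and iterate it from the final state. Given the training data, that state has density at most $b^k\le b^{2k}\pi$. Hence
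$$R(T+k,S,0)\le b^{2k}\sup_q\mathbb E\,\mathcal D_S(\widehat g).$$
Theorem 2 and Jensen's inequality complete the proof. ∎

### A.7 Proof of Theorem 3

*Lower bounds.* It suffices to treat (1). By stationarity, a procedure for (1) with $S>T$ is an extension rule that may rewrite everything. Truncate its output so that it adds $S'=\min\{S-T,T\}$ values.

If $S'/T^\gamma$ is bounded away from zero along a subsequence, then $\theta S'\to\infty$ there. So (8) applies, with $\Gamma\asymp S'/T^\gamma$. Since $\gamma<1$, both negative statements follow.

*Upper bound.* It suffices to treat (2), and we may assume $S\ge k$. Put $m=\lceil\sqrt T\rceil$. By (3), up to total variation error $o(1)$, we may regard
$$X_{[1,m]},\qquad X_{[2m+1,T-m]},\qquad x=X_{[T-k+1,T]}$$
as independent. Fit $\widetilde q$ to the first piece by Lemma 1. Extend or truncate the second piece to length $S+m$. This adds at most $(S-T)_++4m=o(T^\gamma)$ values. By Theorem 2, at a further cost $o(1)$, we may treat the result as the beginning of a real stationary path independent of $(\widetilde q,x)$.

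Divide this path into blocks $B_0,B_1,\dots$ of length $k$. For $i=1,2,\dots$, accept $B_i$ with probability
$$\lambda_0\,\frac{\widetilde q_k(B_i|x)}{\widetilde q_k(B_i|B_{i-1})}\in[2\lambda_0^2,\tfrac12].$$
Output the $S$ values that begin with the first accepted block. The probability that its index exceeds $m/k$ is $o(1)$, so we may analyze an infinite path.

Fix $(\widetilde q,x)$. Let $\omega_i$ be the probability of reaching attempt $i$, so that $\sum_i\omega_i\le C$. Given that this attempt is reached, $B_{i-1}$ has density at most $2b^k$. The sub-density of an accepted block is then within
$$\eta=\|\widetilde q_k(\cdot|x)-q_k(\cdot|x)\|_1+C\|\widetilde q-q\|_2$$
of $\lambda_0q_k(\cdot|x)$ in $L_1$.

Summing with weights $\omega_i$ shows that the first accepted block has density within $C\eta$ of a multiple of $q_k(\cdot|x)$. Comparing total masses, it is within $2C\eta$ of $q_k(\cdot|x)$ itself. Its continuation follows $q$ exactly, by the strong Markov property. Finally $\mathbb E\eta\to0$ uniformly in $q$, because $x$ has bounded density. ∎

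### A.8 Proof of Theorem 4

Divide $[0,1]$ into $2T^3$ equal intervals, indexed by a label $U\in\{1,\dots,T^3\}$ and a sign $Z$. For a function $\zeta$ from labels to $\{-1,1\}$, define
$$q_\zeta(y|x)=1+\frac12Z(y)\prod_{i=1}^k\zeta(U(x_i)).$$
Put $\eta=\varepsilon^2/(2k)$. Let $\mathcal F$ consist of the $q_\zeta$ for which at most a fraction $2\eta$ of the values of $\zeta$ are negative. Let $\widehat q$ correspond to $\zeta\equiv1$. Then $\|\widehat q-q_\zeta\|_2^2\le2k\eta=\varepsilon^2$ on $\mathcal F$.

Draw the values of $\zeta$ independently, each negative with probability $\eta$. By Chebyshev's inequality, $q_\zeta\notin\mathcal F$ with probability at most $1/(T^3\eta)\le1/T$.

For a series of length $T+S$, put $\rho_t=Z_t\prod_{i=1}^k\zeta(U_{t-i})$. Say that the series *passes* if its labels are distinct and
$$\rho_{t+1}+\dots+\rho_{t+k}>0\qquad\text{for all }k\le t\le T+S-k.\tag{13}$$
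In a real series the labels are independent and uniform, and the $\rho_t$ are independent signs with mean $1/2$. By a union bound and Hoeffding's inequality, it fails with probability at most $2/T+2Te^{-k/8}\le4/T$.

Now consider the output of a rule, and suppose its labels are distinct. Extend the real series $k$ steps into the past, and condition on its labels $U_{[1-k,T]}$, the input and the output. At all other labels, the values of $\zeta$ still have their prior law.

At least $S-k$ output labels are new in this sense. At least $S-3k$ of them occur at positions in $[k,T+S-k]$. Choose at least $S/k-3$ of these positions, at mutual distance at least $k$. Condition also on $\zeta$ at every label except the chosen ones.

At a chosen position $t$, the sum in (13) is a fixed number times the value of $\zeta$ at the label in position $t$. These sums are independent, and each is positive with probability at most $1-\eta$. So the output passes with probability at most
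$$e^{-\eta(S/k-3)}\le2\exp\{-S\varepsilon^2/(2k^2)\}.$$
Compare the two passing probabilities and subtract the prior mass outside $\mathcal F$. ∎

### A.9 Additional lemmas

The first lemma is the usual estimation rate, in the form needed above.

**Lemma 1.** *Let $T\ge8k$. There is an estimator $\widehat q\in\mathcal Q_b$, based on the first $\lfloor T/2\rfloor-k$ values of each of $n$ series, such that $\mathbb E\|\widehat q-q\|_2^2\le C\varepsilon_{nT}^2$ on $\mathcal Q_b(\beta,M)$.*

*Proof.* At least $nT/8$ windows are available, each with density $f=\pi q$. Since $\pi=\int\pi(x)q_k(\cdot|x)\,dx$, we have $\|f\|_{C^\beta}\le C$.

Take an orthonormal basis of the piecewise polynomials of degree at most $\beta$ on cubes of side $h\asymp(nT)^{-1/(2\beta+D)}$. Estimate the coefficients of $f$ by averages over windows. For a basis function $\phi$, we have $\mathbb E\phi(W)^2\le C$ and $\sup_x|\int\phi(y)q_{k+1}(y|x)\,dy|\le C$. By (3), the covariances within a series decay geometrically. Each estimated coefficient therefore has variance at most $C/(nT)$. The resulting estimate satisfies
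$$\mathbb E\|\widetilde f-f\|_2^2\le Ch^{2\beta}+Ch^{-D}/(nT)\le C\varepsilon_{nT}^2.$$

Put $\widetilde\pi=\max\{b^{-k},\int\widetilde f\,dy\}$. Then $\|\widetilde\pi-\pi\|_2\le\|\widetilde f-f\|_2$, and so $\|\widetilde f/\widetilde\pi-q\|_2\le C\|\widetilde f-f\|_2$. For each $x$, project this ratio in $L_2(\mathcal X)$ onto the closed convex set of densities with values in $[b^{-1},b]$. The projection does not increase the error. ∎

**Lemma 2.** *In the model of A.3, let $k\le t<t'\le2T$, $V=\|\mu_{t'}-\mu_t\|^2$ and $v=n(t'-t)a^2$. If $c_0$ is sufficiently small, then*
$$cv\le\mathbb EV\le Cv,\qquad\mathbb EV^2\le Cv^2,\qquad\operatorname{Var}\sqrt V\le C.$$

*Proof.* **Representation.** For each series take independent uniform variables $(U_s,\xi_s)\in\mathcal X\times[0,1]$, $s\in\mathbb Z$. Call the window ending at $s$ *active* if $U_{[s-k,s]}\in\mathcal A^k\times\mathcal B$. Active windows cannot overlap.

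Set $X_s=U_s$, unless the window is active and $\xi_s>q_\sigma(U_s|U_{[s-k,s-1]})/2$. In that case, obtain $X_s$ by reflecting the last coordinate of $U_s$ within its grid interval. Reflection preserves $\mathcal B$ and replaces $q_\sigma$ by $2-q_\sigma$, and values in $\mathcal A$ are never changed. So this constructs the stationary series with transition density $q_\sigma$.

Each summand in (11) depends only on $\sigma_j$ and the variables $(U_s,\xi_s)$ in its window. It vanishes unless that window lies in $I_j$, and it is bounded by $2a$.

Given $\sigma$ and the grid cells of all the $U_s$, the active windows are independent. One that lies in $I_j$ has density $h^{-D}q_\sigma$ there. By oddness, its summand has mean at most $2a^2$ in absolute value. Hence a sum $d$ of $N'$ such summands satisfies
$$\mathbb E[d^2\mid\sigma,\text{cells}]\le4a^2N'+4a^4N'^2.\tag{14}$$
Let $N_j$ count the windows in $I_j$ up to time $2T$. Overlapping windows cannot both lie in $I_j$, and for disjoint windows these events are independent. Therefore
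$$\mathbb EN_j\le2\nu,\qquad\mathbb EN_j(N_j-1)\le4\nu^2.\tag{15}$$

**Moments.** Reveal the observations one at a time, ordered by time and then by series. The posterior mean is a martingale. A new window $W\in I_j$ changes only its $j$th coordinate, by
$$\frac{a\psi_j(W)(1-\mu_j^2)}{1+a\mu_j\psi_j(W)}.$$
So each increment has norm at most $2a$, and $\mathbb EV\le4v$. If $Y$ is a partial sum of increments and $d$ is the next one, then
$$\mathbb E\|Y+d\|^4\le\mathbb E\|Y\|^4+40a^2\,\mathbb E\|Y\|^2+32a^4.$$
Summing gives $\mathbb EV^2\le Cv^2$.

When $W$ is active, the current $\mu_j$ equals the value $\mu_j^*$ computed from the earlier windows disjoint from $W$. This value is independent of $|\psi_j(W)|$, which is a function of the variables $U_s$ in $W$. By (10), (14) and (15), $\mathbb E(\mu_j^*)^2\le1/4$ for small $c_0$. Hence $\mathbb E\{1-(\mu_j^*)^2\}^2\ge1/2$.

Since $\sum_j\mathbb E\psi_j(W)^2=2^{-k-1}\int\psi^2$, each increment has mean square at least $ca^2$. Thus $\mathbb EV\ge cv$.

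**Variance.** We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $V$ is a square-integrable function of independent variables and $V_i$ does not depend on the $i$th, then $\operatorname{Var}V\le\sum_i\mathbb E(V-V_i)^2$.

Write $V=\sum_jG_j^2$, where $G_j=\tanh(L_{t,j}+d_j)-\tanh L_{t,j}$ and $d_j=L_{t',j}-L_{t,j}$. Note that $|G_j|\le\min\{2,|d_j|\}$.

For the variable $\sigma_j$, delete the term $G_j^2$. These variables contribute at most $\sum_j\mathbb EG_j^4\le4\,\mathbb EV$.

For a variable $(U_s,\xi_s)$, delete from (11) all windows containing it. At most one of them is active, say in $I_j$. If it ends by time $t$, then $G_j$ changes by at most $2a|d_j|$, because $|\tanh''|\le1$. If it ends in $(t,t']$, then $G_j$ changes by at most $2a$. The changes in $V$ are at most $8a|d_j|$ and $4a(|d_j|+a)$, respectively. Each active window is counted $k+1$ times, so
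$$\operatorname{Var}V\le Cv+Ca^2\sum_j\mathbb E[N_jd_j^2].$$

Let $N_j'\le N_j$ count the windows in $I_j$ that end in $(t,t']$. Given that a specified window lies in $I_j$, the count $N_j$ is stochastically at most one plus an unconditioned copy of itself. Expanding $N_j'$ into indicators and using (10), (14) and (15), we obtain
$$\mathbb E[N_jd_j^2]\le4a^2\,\mathbb E\big[N_j'(N_j+a^2N_j^2)\big]\le Ca^2\,n(t'-t)h^D\nu=Cvh^D\nu.$$
Since $Kh^D\le1$ and $a^2\nu\le1$, it follows that $\operatorname{Var}V\le Cv$. Finally,
$$\operatorname{Var}\sqrt V\le\mathbb E\big(\sqrt V-\sqrt{\mathbb EV}\big)^2\le\operatorname{Var}V/\mathbb EV\le C.\qquad∎$$

The last inequality is due to Kontorovich (2025). We include a short proof by a Riesz product.

**Lemma 3.** *If $\Pi,\Pi'$ are product measures on $\{-1,1\}^K$ with means $\mu,\mu'$, then $\mathrm{TV}(\Pi,\Pi')\ge\frac1{30}\min\{1,\|\mu'-\mu\|\}$.*

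*Proof.* Let $\Delta=\mu'-\mu\ne0$, $s=\min\{1,\|\Delta\|\}$ and $u=s\Delta/\|\Delta\|^2$, so that $\|u\|\le1$. Define
$$F(\sigma)=\operatorname{Im}\prod_j\{1+\mathrm i\,u_j(\sigma_j-\mu_j)\}.$$
Then $|F|\le\prod_j(1+4u_j^2)^{1/2}\le e^2$, and $F$ has mean zero under $\Pi$.

Under $\Pi'$ its mean is $\operatorname{Im}\prod_j(1+\mathrm i\,u_j\Delta_j)$. The numbers $u_j\Delta_j$ are nonnegative and sum to $s$. So this product has modulus at least one and argument in $[\pi s/4,s]$, and its imaginary part is at least $s/2$. Hence $2e^2\,\mathrm{TV}(\Pi,\Pi')\ge s/2$, and $4e^2<30$. ∎
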